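\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\title{Perfect simulation of contractive Hawkes networks with smooth, possibly unbounded rates, at a cost independent of size and degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalikow decompositions allow one to simulate a neuron of a stationary network without simulating the whole network. The existing algorithms need bounded intensities and a subcritical clan of ancestors. We remove both requirements for nonlinear Hawkes networks with smooth positive rate functions. The network may be infinite, with infinite degrees, inhibition and infinite memory. We assume uniformly bounded kernels, the classical contraction condition $\sup_i L_i\sum_j\|h_{ij}\|_1\le\gamma<1$, and that a synapse can be drawn in proportion to its strength. For analytic Lipschitz rates whose derivatives are controlled by the rate itself, such as the logistic and softplus functions, one neuron is simulated exactly, and every moment of the running time is bounded independently of the size and degrees of the network. For bounded rates, $2+\alpha$ derivatives controlled in the same way suffice to bound the expected number of synapses drawn. Both thresholds are sharp: no such bound exists for the logistic function at $\gamma=1$, nor for a bounded positive Lipschitz rate without a locally Lipschitz derivative.
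\end{abstract}

\section{Introduction}

Nonlinear Hawkes processes are a standard model for spike trains. Each neuron adds up the excitation and inhibition that it receives, and a rate function turns this potential into a firing intensity. The process has a stable stationary regime as soon as the slope of the rate function times the total synaptic weight is less than one \cite{BM,Mas}. This condition involves neither the number of neurons nor the number of synapses per neuron, both of which are very large in a brain.

Phi, Muzy and Reynaud-Bouret \cite{PMR} proposed to simulate one neuron of such a network by looking only at a few influencing neurons picked at random. Their Backward Forward algorithm builds on \cite{FFG,GL,HL}. It applies when the intensity is bounded and has a Kalikow decomposition so sparse that each point calls less than one other point on average. Their example is additive in the presynaptic neurons, and they ask how widely such decompositions exist. Phi, L\"ocherbach and Reynaud-Bouret \cite{PLR} found many more, in particular for nonlinear processes with a refractory period. Their stationary algorithm still needs bounded intensities and a subcritical clan of ancestors, as does the recent algorithm of \cite{GM}. In \cite{PLR}, unbounded intensities are treated only in finite networks started from an empty past. Cluster algorithms \cite{MR,CW} allow unbounded intensities, but concern linear processes with finitely many components.

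This leaves a basic question. Is the condition that makes the network stable also enough to simulate one of its neurons, at a cost that does not depend on the network? We show that the answer is decided by the smoothness of the rate function. We construct an algorithm which
\begin{itemize}
\item samples exactly the stationary spikes of given neurons, with infinite degrees, inhibition and infinite memory allowed, and with no refractory period or saturation;
\item works for uniformly bounded kernels under the contraction condition $\gamma<1$, with no sparsity condition;
\item has a running time with network-independent moments of all orders for a class of analytic rates, which may be unbounded;
\item draws a network-independent expected number of synapses for a class of bounded $C^{2+\alpha}$ rates.
\end{itemize}
We also prove that neither the value $1$ for $\gamma$ nor the exponent $2$ can be improved.

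Several tools come from earlier work. Our decomposition is a Bernoulli factory in the spirit of \cite{NP,HNP,LKPR}, where the link between smoothness and cost appears for a single coin. Here it must accept an unbounded input and preserve the Lipschitz constant. Dominating processes and undecided states are used in \cite{KM,Hub,DLL}, lazy recursion in \cite{AJ}, and the counting of witnesses in \cite{MT}. The closest result in spirit is that of Liu, Wang, Yin and Zhou \cite{LWYZ}, who sample one spin of a hard-core or Ising model at degree-independent cost throughout the tree uniqueness regime. Their method relies on the structure of Gibbs measures and is different from ours.

Section \ref{s:model} states the results. Section \ref{s:kal} gives the decomposition and Section \ref{s:alg} the algorithm. Section \ref{s:ill} contains examples and Section \ref{s:con} concludes. The proofs are in the appendices.

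\section{Local simulation of Hawkes networks}\label{s:model}

Let $\mathbf I$ be a finite or countable set of neurons. A \emph{site} is a pair $x=(i,t)\in\mathbf I\times\R$, and $dx$ is the product of counting and Lebesgue measures. Neuron $i$ has an $L_i$-Lipschitz rate function $\psi_i:\R\to(0,\infty)$ and measurable real kernels $h_{ij}$ that vanish on $(-\infty,0]$. For $x=(i,t)$ and $y=(j,s)$ we write $h(x,y)=h_{ij}(t-s)$, $\psi_x=\psi_i$, $L_x=L_i$, and
\[
\|h_x\|=\|h_i\|=\sum_j\int|h_{ij}(u)|\,du .
\]
A \emph{Hawkes process} is a random set of sites $Z$ whose conditional intensity at $x$ is
\begin{equation}\label{hawkes}
\psi_x\Big(\sum_{y\in Z}h(x,y)\Big).
\end{equation}
We fix $A\ge1$ and $\gamma>0$ and assume that, for all $i$ and $j$,
\begin{equation}\tag{H}
|h_{ij}|\le A,\qquad \|h_i\|\le A,\qquad \psi_i(0)\le A,\qquad L_i\le A,\qquad L_i\|h_i\|\le\gamma .
\end{equation}
For $\gamma<1$ there is exactly one stationary law with uniformly bounded mean intensities. This is classical \cite{BM,Mas} and is recovered in Proposition \ref{p:law}.

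We use one of two smoothness conditions, required of every $\psi=\psi_i$. The first allows unbounded rates.
\begin{itemize}
\item[(U)] $|\psi^{(j)}|\le A^j j!\,\psi$ for all $j\ge1$.
\item[(B)] $\psi\le A$, $|\psi'|\le A\psi$, $|\psi''|\le A\psi$, and $|\psi''(a+u)-\psi''(a)|\le A|u|^\alpha\psi(a)$ for all $a$ and $|u|\le1$.
\end{itemize}
Here $\alpha\in(0,1]$, and we put $\alpha=1$ under (U). The letters $C,c$ denote positive constants that depend only on $A,\gamma,\alpha$, and $C_p$ may also depend on $p$.

We want to sample $Z\cap W$ for a \emph{window} $W=F\times[t_0,t_1]$ with $F$ finite. Its measure is $|W|=|F|(t_1-t_0)$. A \emph{local algorithm} starts having met only the neurons of $F$. For a neuron $i$ already met, with $\|h_i\|>0$, it may make a \emph{draw}. This returns a neuron and a delay $(j,u)$ with density $|h_{ij}(u)|/\|h_i\|$, and $j$ is then met. This is the analogue of the random choice of a neighbor in \cite{PMR}. For neurons already met, the algorithm may also read $L_i$, $\|h_i\|$, and values of $h_{ij}$, of $\psi_i$ and of its derivatives. In the running time, each of these operations costs one unit, as do real arithmetic, elementary functions and the sampling of standard distributions.

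\begin{theorem}\label{t:main}
Let $\gamma<1$. For each of the conditions (U) and (B) there is a local algorithm with the following property. On every network satisfying (H) and that condition, and for every window $W$, it stops almost surely and returns an exact sample of the stationary Hawkes process in $W$. Moreover:
\begin{itemize}
\item[(i)] under (U), its running time $\mathcal T$ satisfies $(\E\,\mathcal T^p)^{1/p}\le C_p(1+|W|)^C$ for all $p\ge1$;
\item[(ii)] under (B), its expected number of draws is at most $C|W|$.
\end{itemize}
\end{theorem}

Say that a class of networks has \emph{bounded cost} if some local algorithm samples exactly the stationary spikes of any one neuron on $[0,1]$, with an expected number of draws that is bounded over the class.

\begin{theorem}\label{t:low}
\begin{itemize}
\item[(i)] Let $\psi:\R\to(0,A]$ be $A$-Lipschitz and let $\gamma\in(0,1)$. Consider the finite networks that satisfy (H) and whose rate functions are translates of $\psi$. If this class has bounded cost, then $\psi$ is differentiable and $\psi'$ is locally Lipschitz.
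\item[(ii)] Consider the finite feedforward networks that satisfy (H) with $A=6$ and $\gamma=1$, and whose rate functions are translates of the logistic function. They satisfy (U), but this class does not have bounded cost.
\end{itemize}
\end{theorem}

\section{Kalikow decomposition with thinned neighborhoods}\label{s:kal}

An ordinary Kalikow decomposition writes the intensity, for every past, as a sum of nonnegative terms, each depending on finitely many neurons. It need not exist here. Suppose that $\psi_i(-\infty)=0$ and that infinitely many neurons inhibit $i$. Whatever happens on finitely many neurons, spikes elsewhere can make the intensity arbitrarily small. So every term must vanish.

We use another kind of neighborhood. Every past point has a chance to be seen, roughly in proportion to its synaptic effect.

\subsection{Decomposition of the rate function}

A \emph{stream} is a Poisson process of finite rate $\Lambda$ on an auxiliary real line. Its points, called \emph{ticks}, carry i.i.d.\ labels in $\{-1,0,1\}$. Its \emph{drift} $S$ is $\Lambda$ times the mean label. A \emph{list} is a finite multiset of labels, and $\xi[a,b)$ is the list found in $[a,b)$. Put
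\[
\theta=\frac2{1+\gamma},\qquad \rho=\theta\gamma<1,\qquad \varepsilon=\frac{\rho-\gamma}{2A},\qquad \delta=\frac\alpha{10},\qquad \tau=16A .
\]
Let $c_i=\theta L_i$ under (U), and $c_i=0$ under (B).

Given a power of two $n_0$, let $\Nn=\{n_0,2n_0,4n_0,\dots\}$ and $\nu(m)=\min\{n\in\Nn:m\le n^\delta\}$. The \emph{size} of a stream is $\nu=\nu(N')$, where $N'$ is the number of ticks in the \emph{pilot} interval $[-\tau,0)$.

\begin{proposition}\label{p:dec}
There are $n_0$ and positive numbers $(\lambda_n)_{n\in\Nn}$, independent of the network, such that $\sum_n\lambda_n(2n+\tau)\le\varepsilon$, such that $\lambda_n\le\exp(-n^\delta/2)$ under (U), and such that the following holds. For each neuron $i$ there are functions $\Phi_n,\Psi_n$ of a list, computable in time polynomial in $n$ and in the length $N$ of the list, for which:
\begin{itemize}
\item[(a)] $0\le\Phi_n\le2A+c_iN/n$ and $0\le\Psi_n\le\lambda_n$;
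\item[(b)] changing one label from $0$ to $\pm1$ changes $\Phi_n$ by at most $(L_i+\varepsilon)/n$;
\item[(c)] for every stream,
\begin{equation}\label{dec}
\psi_i(S)=\E\,\Phi_\nu\big(\xi[0,\nu)\big)+\sum_{n\in\Nn}\E\,\Psi_n\big(\xi[-\tau,2n)\big).
\end{equation}
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{a:dec}. The first term is essentially $\psi_i$ applied to an empirical potential. It reads many labels, but depends only slightly on each. The other terms are rare corrections that remove the bias.

\subsection{Candidates and their rules}

Let $M=2A+\sum_n\lambda_n$ and $b(x,y)=c_x|h(x,y)|$. Add a source $\dagger$, with $b(x,\dagger)=M$ and $h(x,\dagger)=0$. Starting from $\dagger$, let each individual $z$ have children according to an independent Poisson process of intensity $b(x,z)\,dx$. We call $z$ their \emph{mother}. The \emph{family} of $z$ consists of $z$ and its descendants.

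The descendants of $\dagger$ are the \emph{candidates}, and its children are the \emph{immigrants}. The set $\Pi$ of candidates, with the genealogy forgotten, is a linear Hawkes process \cite{HO}. Under (B) it is just a Poisson process. We write
\[
\Lambda_x=\sum_{y\in\Pi}|h(x,y)|,\qquad M_x=M+c_x\Lambda_x .
\]

Each candidate $x$ has its own stream, to which every $y\in\Pi$ independently contributes ticks at rate $|h(x,y)|$. These ticks have \emph{origin} $y$ and label $X_y\operatorname{sign}h(x,y)$, where $X_y\in\{0,1\}$ will indicate that $y$ is accepted. The drift is thus the potential $\sum_yh(x,y)X_y$.

Independently, each immigrant is given \emph{type} $n$ with probability $\lambda_n/M$. All other candidates are \emph{principal}. The \emph{rule} of $x$ consists of a finite neighborhood $V_x\subset\Pi$, an acceptance probability $\phi_x:\{0,1\}^{V_x}\to[0,1]$, and weights $a_{xy}\in[0,1]$, which are zero for $y\notin V_x$.
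\begin{itemize}
\item A candidate of type $n$ reads its stream on $[-\tau,2n)$, and $V_x$ is the set of origins of these ticks. We put $\phi_x=\Psi_n(\xi[-\tau,2n))/\lambda_n$, and $a_{xy}=1$ for $y\in V_x$.
\item A principal candidate reads its stream on $[-\tau,\nu)$. Unless it is an immigrant, one extra tick, whose origin is its mother, is added in $[0,\nu)$. Again $V_x$ is the set of all origins. Let $\xi$ be the resulting list in $[0,\nu)$, $N$ its length, and $N_y$ its number of entries of origin $y$. We put
\[
\phi_x=\frac{\Phi_\nu(\xi)}{2A+c_xN/\nu},\qquad a_{xy}=1\wedge\frac{(L_x+\varepsilon)N_y/\nu}{2A+c_xN/\nu}.
\]
\end{itemize}
Neither $V_x$ nor the weights depend on the values $X_y$. Changing $X_y$ changes $\phi_x$ by at most $a_{xy}$. The \emph{price} $D_x$ is two, plus the length of the interval read, plus the number of stream ticks in it. In particular $D_x>|V_x|$.

Finally, let the $U_x$ be independent and uniform on $[0,1)$.

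\begin{proposition}\label{p:law}
Almost surely the equations
\begin{equation}\label{rec}
X_x=\one\big\{U_x<\phi_x\big((X_y)_{y\in V_x}\big)\big\},\qquad x\in\Pi,
\end{equation}
have a unique solution. The set $\{x\in\Pi:X_x=1\}$ is a stationary Hawkes process with intensity \eqref{hawkes} and uniformly bounded mean intensities. It is the only such process in law.
\end{proposition}

The proof is in Appendix \ref{a:law}.

\section{Backward Forward algorithm with lookahead}\label{s:alg}

A candidate may have far more than one neighbor on average, so we cannot list its clan of ancestors and then go forward as in \cite{PMR}. We go backward along a single path, and come forward again as soon as possible.

\subsection{Looking ahead}

Let $\sigma\in\{0,1,?\}^{V_x}$. Write $\sigma^0$ and $\sigma^1$ for the configurations obtained by replacing every $?$ by $0$ and by $1$. The \emph{gap} $G_x(\sigma)=[g^-,g^+)$ is given by
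\[
g^\pm=\frac12\Big(\phi_x(\sigma^0)+\phi_x(\sigma^1)\pm\sum_{y:\sigma_y=?}a_{xy}\Big).
\]
Filling in $\sigma_y$ changes only one of $\sigma^0,\sigma^1$, so it can only raise $g^-$ and lower $g^+$. When no $?$ is left, both equal $\phi_x(\sigma)$.

Let $K$ be a finite set of candidates whose values are known. For $y\in K$ put $Y^j_y=X_y$ for all $j\ge0$. For $y\notin K$ put $Y^0_y={?}$, and let $Y^{j+1}_y$ be $1$, $?$ or $0$ according as $U_y<g^-$, $g^-\le U_y<g^+$ or $U_y\ge g^+$, for the gap $G_y(Y^j)$. By induction, $Y^{j+1}$ is obtained from $Y^j$ by filling in entries, and every filled entry agrees with $X$. The \emph{rank} $r(y)$ is the first $j$ for which $Y^j_y\ne{?}$.

To \emph{look ahead} from $x\notin K$ with $(K,k)$ is to compute the nested gaps $G^j=G_x(Y^j)$ for $0\le j\le k$. This uses only the rules of candidates reached from $x$ in at most $k$ steps from neighbor to neighbor, avoiding $K$. The lookahead \emph{fails} if $U_x\in G^k$. Otherwise it determines $X_x$.

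The length of $G^j$ is $\sum_{y:r(y)>j}a_{xy}$. For $1\le j\le k$, cut $G^{j-1}\setminus G^j$ into pieces $J_y$ of measure $a_{xy}$, one for each neighbor of rank $j$. Cut $G^k$ in the same way among the neighbors of rank greater than $k$. The pieces are laid from left to right in chronological order. If $U_x\in J_y$, we call $y$ the \emph{pointer} of $x$. Three facts follow from the construction.
\begin{itemize}
\item[(P1)] The candidate $x$ has no pointer if and only if $r(x)=1$.
\item[(P2)] A pointer $y$ satisfies $r(y)\ge\min(r(x)-1,k+1)$. If the lookahead fails, then $r(y)\ge k+1$.
\item[(P3)] For fixed $(K,k)$ and fixed rules, $J_y$ depends only on the uniform variables of candidates strictly earlier than $x$.
\end{itemize}

\subsection{The recursion}

Under (B), the candidates that are not principal are called \emph{heavy}. Under (U), no candidate is heavy. Algorithm \ref{alg:res} finds $X_x$ and returns an enlarged set of known candidates, with their values, and a larger depth.

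\begin{algorithm}[H]
\caption{$\textsc{Resolve}(x,K,k)$}\label{alg:res}
\begin{enumerate}
\item Look ahead from $x$ with $(K,k)$. If $x$ has no pointer, then $X_x$ is known: return $(K\cup\{x\},k+1)$.
\item Let $y$ be the pointer, and set $(K',k')\leftarrow\textsc{Resolve}(y,K,k)$.
\item If $x$ is not heavy, look ahead from $x$ with $(K',k')$. As long as this fails, let $y$ be the current pointer, set $(K',k')\leftarrow\textsc{Resolve}(y,K',k')$, and look ahead again.
\item If $x$ is heavy and the lookahead of Step 1 failed, take each other neighbor $y$ whose rank at Step 1 exceeded $k$. Run $\textsc{Resolve}(y,K,k)$, note $X_y$, and discard the returned pair.
\item Now $X_x$ is determined. Return $(K'\cup\{x\},k')$.
\end{enumerate}
\end{algorithm}

The complete algorithm runs $\textsc{Resolve}(x,\emptyset,0)$ for each \emph{root} $x\in\Pi\cap W$ and outputs the accepted roots. A candidate is \emph{opened} the first time its rule is needed. Its rule and $U_x$ are then stored for good. A candidate is \emph{visible} if some member of its family lies in $W$ or is the origin of a stream tick that has been read. Let
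\[
\D=1+|W|+\#\{\text{calls}\}+\#\{\text{visible candidates}\}+\sum_{x\text{ opened}}D_x .
\]

\begin{proposition}\label{p:cost}
The number of calls is almost surely finite, and $\E\sum_{x\text{ opened}}D_x\le C|W|$. Under (U), moreover, $\|\D\|_p\le C_p(1+|W|)^2$ for all $p\ge1$.
\end{proposition}

The proof is in Appendix \ref{a:cost}. The idea is that following a pointer costs a factor $\rho$ in probability, whatever the number of neighbors. Branching is expensive, but the depth $k$ increases each time a backward path ends. This forces the $j$th path to contain at least $j$ candidates. A history of $w$ candidates therefore branches at most $\sqrt{2w}$ times, which is too few to offset the factor $\rho^w$.

\subsection{Generating the candidates}

It remains to produce $\Pi\cap W$ and to answer \emph{requests} $(x,R)$, which ask for the ticks of $x$ in an interval $R$. Opening a candidate takes at most two requests, each of length at least one. An answer lists the ticks with their origins, and the newly visible candidates with their mothers.

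Under (B) this is easy. Sample the Poisson process $\Pi\cap W$. To answer $(x,R)$, first give each visible $y$ its ticks, at rate $|h(x,y)|$. Then use draws to sample a Poisson process of intensity $M|R||h(x,y)|\,dy$, and keep each point $y$ with probability
\begin{equation}\label{keep}
\one_{y\notin W}\ \frac{1-e^{-|R||h(x,y)|}}{|R||h(x,y)|}\prod_{\text{earlier }(x',R')}e^{-|R'||h(x',y)|}.
\end{equation}
Each point kept becomes visible and receives ticks, conditioned on there being at least one.

Under (U), families may be infinite and we can only draw backward in time. Consider all requests up to and including the current one. A \emph{path} is a sequence $(u,y_1,\dots,y_k)$ in which the $y_l$ are sites, and $u$ is either a position in one of the requests $(x,R)$ or the symbol $*$. For $z$ a site or $\dagger$, let $\mu_z$ be the measure on paths with density
\begin{align*}
&|h(x,y_1)|\,b(y_1,y_2)\cdots b(y_k,z) &&\text{if $u$ is a position in $(x,R)$ and $k\ge0$},\\
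&\one_W(y_1)\,b(y_1,y_2)\cdots b(y_k,z) &&\text{if $u=*$ and $k\ge1$}.
\end{align*}
For $k=0$ the density is $|h(x,z)|$. A Poisson process of intensity $\mu_z$ can be sampled by backward random walks (Appendix \ref{a:gen}). A \emph{run from $z$} samples such a process $\Omega$ and calls Algorithm \ref{alg:grow}.

\begin{algorithm}[H]
\caption{$\textsc{Grow}(z,\Omega)$}\label{alg:grow}
\begin{enumerate}
\item The paths of $\Omega$ with $k=0$ are the ticks of origin $z$.
\item Write each other path as $(\omega,y)$, where $y$ is its last site, and sample for it a fresh Poisson process $\Omega'$ of intensity $\mu_y$.
\begin{itemize}
\item If $y\in W$ and $\omega=(*)$, make $y$ a child of $z$ and call $\textsc{Grow}(y,\Omega')$.
\item If $y\notin W$, then with probability $1/(1+|\Omega'|)$ make $y$ a child of $z$ and call $\textsc{Grow}(y,\Omega'\cup\{\omega\})$.
\end{itemize}
\end{enumerate}
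\end{algorithm}

Dividing by $1+|\Omega'|$ is the usual correction for multiple counting \cite{KLM}. The initial step is one run from $\dagger$, with no request. To answer a request, make one run from $\dagger$ and one from every visible candidate. From the run at $z$, keep the ticks of origin $z$ in the current request. Keep also those families of children of $z$ that have no member in $W$ and no tick in an earlier request. In every run, only visible members are recorded.

\begin{proposition}\label{p:gen}
For adaptively chosen requests, these answers have the same joint law as in the construction of Section \ref{s:kal}. Under (B), a request $(x,R)$ uses at most $MA|R|$ draws in conditional expectation. Under (U), the time of a run has conditional $L^p$ norm at most $C_pT^C$, where $T$ is $1+|W|$ plus the total length requested so far.
\end{proposition}

The proof is in Appendix \ref{a:gen}.

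\begin{proof}[Proof of Theorem \ref{t:main}]
Propositions \ref{p:law}, \ref{p:cost} and \ref{p:gen} give termination and exactness. Under (B), the expected number of draws is at most $MA\,\E\sum_{x\text{ opened}}D_x\le C|W|$.

Under (U), the work outside the runs is polynomial in $\D$, by Proposition \ref{p:dec}. There are at most $3\D^2$ runs, and $T\le\D$. So the time of the $l$th run, counted as zero if it does not occur, has $L^p$ norm at most
\[
C_p\big\|\D^C\one\{3\D^2\ge l\}\big\|_p\le 9C_p\,l^{-2}\|\D^{C+4}\|_p .
\]
Sum over $l$ and apply Proposition \ref{p:cost}.
\end{proof}

\section{Illustration}\label{s:ill}

Let $\varsigma(s)=1/(1+e^{-s})$ be the logistic function. If $a$ is real and $|\zeta-a|\le1$, then $e^{-\zeta}$ has positive real part. Hence $|1+e^{-\zeta}|\ge\max(1,e^{-a-1})\ge(1+e^{-a})/(2e)$, and Cauchy's inequality gives $|\varsigma^{(j)}|\le2e\,j!\,\varsigma$. The softplus function $\log(1+e^s)$ has derivative $\varsigma$ and is at least $\varsigma$. So both functions and all their translates satisfy (U) with $A=6$.

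For instance, take $\psi_i(s)=\log(1+e^{\beta_i+s})$ with the $\beta_i$ bounded above. Take $h_{ij}(t)=w_{ij}\,g(t-d_{ij})$, where $g$ is a bounded probability density on $(0,\infty)$ and the delays $d_{ij}\ge0$ are arbitrary. Theorem \ref{t:main}(i) applies as soon as
\[
\sup_i\sum_j|w_{ij}|<1 .
\]
Nothing is assumed about the signs or the decay of the weights, the tail of $g$, or the outgoing weights. Condition (B) holds, for a suitable $A$, for any function that is bounded away from zero and has finite $C^{2+\alpha}$ norm.

Two simple networks show the limits.
\begin{itemize}
\item One neuron receives many weak inputs, an unknown fraction of which are inhibitory. An exact simulator is then a Bernoulli factory for this fraction. This gives Theorem \ref{t:low}(i). A rate such as $\min(\max(s,1),2)$ therefore has unbounded cost, however weak the interaction.
\item Many wide logistic layers are stacked at $\gamma=1$. The effect of the first layer on the $k$th is of order $k^{-1/2}$, and reaching it takes $k$ draws. This gives Theorem \ref{t:low}(ii).
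\end{itemize}
The details are in Appendix \ref{a:low}.

\section{Conclusion}\label{s:con}

For rates satisfying (U) or (B), the contraction condition that makes a Hawkes network stable also allows one neuron to be simulated exactly, at a cost that ignores the size and degrees of the network. Neither sparsity nor, under (U), a bound on the intensity is needed. Smoothness is needed, and the critical exponent is two.

Our constants are large, and we make no claim of practical efficiency. Under (B) we count only draws, and under (U) the time bound is polynomial rather than linear in $|W|$. We leave open the case of exactly two bounded derivatives, and that of unbounded rates with finitely many derivatives.

\appendix

\section{Proof of Proposition \ref{p:dec}}\label{a:dec}

We drop the index $i$. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in $\psi$ and in the list. We take $n_0$ large enough for all the inequalities below. Set
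\[
\begin{array}{llll}
\text{under (U):}& d_n=\lceil n^\delta\rceil,& \eta_n=e^{-n^\delta},&\lambda_n=6An^{2\delta}\eta_n;\\[2pt]
\text{under (B):}& d_n=2,&\eta_n=n^{-1-\delta},&\lambda_n=3A\eta_n .
\end{array}
\]
The claims about $\lambda_n$ hold because $\Nn$ is dyadic. Write $d=d_n$, $s=d+\alpha$, $H=A(d_{2n}+1)$ and $v=n^{2\delta-1}$. Then $H\sqrt{sv}\to0$. Both smoothness conditions give, for all real $a,u$ and all $j\le d_{2n}$,
\begin{equation}\label{reg}
\begin{gathered}
\psi(a+u)\le e^{A|u|}\psi(a),\qquad|\psi^{(j)}|\le H^j\psi,\\
|\psi^{(d)}(a+u)-\psi^{(d)}(a)|\le H^s|u|^\alpha e^{A|u|}\psi(a).
\end{gathered}
\end{equation}

\paragraph{Step 1: an estimator.}
For a list $\xi=(\xi_1,\dots,\xi_N)$ let $\hat S_n=\sum_k\xi_k/n$ and
\[
q_n(\zeta)=\prod_k\Big(1+\frac{\zeta\xi_k}n\Big)e^{-\zeta\xi_k/n}=\sum_{j\ge0}q_{n,j}\zeta^j,\qquad g_n=\sum_{j\le d_n}q_{n,j}\,\psi^{(j)}(\hat S_n).
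\]
Then $q_{n,0}=1$ and $q_{n,1}=0$. Call the list \emph{$n$-short} if $N\le n^{1+2\delta}$. For complex $u$ we have $|(1+u)e^{-u}|\le e^{|u|^2/2}$. On $n$-short lists this gives $|q_n(\zeta)|\le e^{v|\zeta|^2/2}$, and so $|q_{n,j}|\le2v^{j/2}$ by Cauchy's inequality. The same bound holds for $q_{2n,j}$. Hence $|g_n-\psi(\hat S_n)|\le4H^2v\,\psi(\hat S_n)$.

Let $\ell_n=(1-\eta_n)g_n$ on $n$-short lists, and $\ell_n=\psi(\hat S_n)$ on the others. On all lists,
\begin{equation}\label{ell}
\ell_n=(1+o(1))\,\psi(\hat S_n).
\end{equation}

\paragraph{Step 2: changing a label.}
We show that changing a label from $0$ to $\pm1$ changes $\ell_n$ by at most $(L+o(1))/n$. The length is unchanged, and $\psi(\hat S_n)$ changes by at most $L/n$. It remains to treat the terms $j\ge2$ of $g_n$ on $n$-short lists, where $\psi(\hat S_n)\le2An^{2\delta}$.

Moving $\hat S_n$ by $1/n$ changes their sum by at most $CH^3vn^{2\delta}/n$ under (U), and by at most $Cvn^{-\alpha}$ under (B). Both are $o(1/n)$. On the circle $|\zeta|=2H$, the function $q_n$ changes by at most $CH^2/n^2$. So $q_{n,j}$ changes by at most $CH^2n^{-2}(2H)^{-j}$. This contributes at most $CH^2n^{2\delta-2}=o(1/n)$.

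\paragraph{Step 3: from $n$ to $2n$.}
Given a list $\xi$, form $\xi'$ by keeping each entry independently with probability $1/2$. Put $\Delta_n(\xi)=\ell_{2n}(\xi)-\E\,\ell_n(\xi')$. We claim that
\begin{equation}\label{Delta}
0\le\Delta_n(\xi)\le\tfrac23\lambda_n\qquad\text{if $\xi$ is $n$-short}.
\end{equation}

Let $a=\hat S_{2n}(\xi)$, and let $P$ be the Taylor polynomial of $\psi$ at $a$ of degree $d$. Apply the operator $P(\partial_\zeta)$, at $\zeta=0$, to the identity
\[
\E\prod_k\Big(1+\frac{\zeta\xi'_k}n\Big)=\prod_k\Big(1+\frac{\zeta\xi_k}{2n}\Big).
\]
This operator sends $\zeta^je^{\zeta t}$ to $P^{(j)}(t)$. Therefore
\[
\E\sum_{j\le d}q_{n,j}(\xi')\,P^{(j)}\big(\hat S_n(\xi')\big)=\sum_{j\le d}q_{2n,j}(\xi)\,\psi^{(j)}(a).
\]
The right side equals $g_{2n}(\xi)$ under (B). Under (U) it differs from $g_{2n}(\xi)$ by at most $4(H\sqrt v)^{s}\psi(a)$.

Next, $u=\hat S_n(\xi')-a$ is a Rademacher sum of variance at most $v$. By Khintchine's inequality and Cauchy--Schwarz, $\E[|u|^te^{A|u|}]\le C(2sv)^{t/2}$ for $0\le t\le s$. By \eqref{reg}, $|(\psi-P)^{(j)}(a+u)|\le H^s|u|^{s-j}e^{A|u|}\psi(a)$ for $j\le d$. Combining these bounds,
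\[
|g_{2n}(\xi)-\E\,g_n(\xi')|\le\big(CH\sqrt{sv}\big)^s\psi(a)=o(\eta_n)\,\psi(a).
\]
Under (U) the last equality holds because $s\ge n^\delta$ and $H\sqrt{sv}\to0$. Under (B) it holds because $(1-2\delta)(1+\alpha/2)\ge1+2\delta$.

So $\Delta_n(\xi)=(\eta_n-\eta_{2n}+o(\eta_n))\psi(a)$. Since $\eta_{2n}\le\eta_n/2$, this lies in $[0,2\eta_n\psi(a)]$. Finally $\eta_n\psi(a)\le\lambda_n/3$, which proves \eqref{Delta}.

\paragraph{Step 4: long lists.}
Given a list $\xi$ of length $N$, remove each entry independently with probability $\tau/(2n+\tau)$. Let $N'$ be the number removed and $\xi''$ the remaining list. Define
\[
\bar\Delta_n(\xi)=\E\big[\one\{N'\le n^\delta\}\Delta_n(\xi'')\big],\qquad
\Psi_n=\bar\Delta_n+\eta_n\psi(0)\Big(1-\frac A{2n+\tau}\Big)^N .
\]
The added term lies between $\eta_n\psi(0)e^{-AN/n}$ and $\lambda_n/3$. If $\xi$ is $n$-short, then \eqref{Delta} gives $0\le\Psi_n\le\lambda_n$.

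Otherwise $N/n>n^{2\delta}$. By \eqref{reg} and \eqref{ell}, $|\Delta_n(\xi'')|\le2\psi(0)e^{AN/n}$. For $n\ge2\tau$,
\[
\PP(N'\le n^\delta)\le e^{n^\delta}\,\E e^{-N'}\le\exp\big(n^\delta-4AN/n\big).
\]
Hence $|\bar\Delta_n|\le2\psi(0)\exp(n^\delta-3AN/n)\le\eta_n\psi(0)e^{-AN/n}$. Again $0\le\Psi_n\le\lambda_n$.

\paragraph{Step 5: the identity.}
Let $\eta=\sum_{n\in\Nn}\eta_n\le1/2$ and
\[
\Phi_n=\ell_n-\eta\,\psi(0)(1-A/n)^N .
\]
The subtracted term is at most $\psi(\hat S_n)/2$ by \eqref{reg}. So \eqref{ell} gives $0\le\Phi_n\le\theta\psi(\hat S_n)$, which implies (a). The subtracted term does not depend on the labels, so Step 2 gives (b). All expectations in the definitions are finite sums over the counts of three labels, and can be computed in polynomial time.

Now take a stream and write $e_n=\E\,\ell_n(\xi[0,n))$. Then $e_n\to\psi(S)$, by \eqref{ell} and because $\hat S_n\to S$ in $L^1$. The pilot interval is independent of the positive half-line, and $\{N'\le n^\delta\}=\{\nu\le n\}$. Therefore
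\[
\E\,\bar\Delta_n\big(\xi[-\tau,2n)\big)=\PP(\nu\le n)\,(e_{2n}-e_n).
\]
For $m\in\Nn$, the sum of these terms over $n<m$ is $\E e_{\nu\vee m}-\E e_\nu$, which tends to $\psi(S)-\E e_\nu$. The terms added in the $\Psi_n$ have total expectation $\eta\psi(0)e^{-A\Lambda}$. So does the term subtracted in $\Phi_\nu$. This proves \eqref{dec}. \qed

\section{Link between the candidates and the Hawkes process}\label{a:law}

We use the Mecke formula: a Poisson process $\pi$ of intensity $\mu$ satisfies $\E\sum_{x\in\pi}F(x,\pi)=\int\E F(x,\pi+\delta_x)\,\mu(dx)$ for $F\ge0$ \cite[Theorem 4.1]{LP}.

Write $(gb)(z)=\int g(y)b(y,z)\,dy$. We have $\int b(y,z)\,dz\le\rho$ and $b\le\bar b:=\max(M,2A^2)$. Hence
\begin{equation}\label{gb}
\|gb^n\|_1\le\rho^n\|g\|_1,\qquad\|gb^{n+1}\|_\infty\le\bar b\rho^n\|g\|_1 .
\end{equation}
The second bound also holds at $\dagger$. The mean density of $\Pi$ is at most $M/(1-\rho)$, and candidates almost surely have distinct times.

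\begin{lemma}\label{l:exp}
Let $g\ge0$, and let $\mathcal C$ be either $\Pi$ or the family of a given site. For $p\ge1$, the sum $\sum_{y\in\mathcal C}g(y)$ has $L^p$ norm at most $Cp\,(\|g\|_1+\|g\|_\infty)$.
\end{lemma}

\begin{proof}
Assume $\|g\|_1+\|g\|_\infty=1$. Let $\chi=\rho^{-1/2}$ and $\tilde g=\sum_{n\ge0}\chi^ngb^n$, so that $\tilde g=g+\chi\tilde gb$. By \eqref{gb}, both norms of $\tilde g$ are at most $C$. Choose a constant $t>0$ such that $e^u-1\le\chi u$ on $[0,t\|\tilde g\|_\infty]$.

Let $u_n(z)=\log\E\exp(t\sum g(y))$, the sum running over generations $0$ to $n$ of the family of $z$. Then $u_0=tg$ and $u_{n+1}=tg+(e^{u_n}-1)b$. By induction $u_n\le t\tilde g\le C$. For $\Pi$, the corresponding logarithm is at most $M\chi t\|\tilde g\|_1\le C$. These exponential moments give the claim.
\end{proof}

For $\mathbf x=(x_1,\dots,x_v)$, let $\Pi^{\mathbf x}$ be the union of $\Pi$ and of independent families rooted at the $x_k$.

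\begin{lemma}\label{l:mecke}
For $F\ge0$,
\begin{equation}\label{mecke}
\E\sum_{\mathbf x\in\Pi^v\text{ distinct}}F(\mathbf x,\Pi)=\int\E\Big[F(\mathbf x,\Pi^{\mathbf x})\prod_kM_{x_k}(\Pi^{\mathbf x})\Big]d\mathbf x .
\end{equation}
Almost surely $\Lambda_x<\infty$ for all $x\in\Pi$. Given $\Pi$, the mothers are independent, and that of $x$ is $z\in\Pi\cup\{\dagger\}$ with probability $b(x,z)/M_x$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the whole genealogy. Given generations $0$ to $n$, the families of the next generation form a Poisson process. Apply the Mecke formula to it and sum over $n$:
\[
\E\sum_{x\in\Pi}F(x,\mathcal G)=\int\E\sum_{z\in\Pi\cup\{\dagger\}}b(x,z)\,F(x,\mathcal G^{x,z})\,dx .
\]
Here $\mathcal G^{x,z}$ is $\mathcal G$ with an independent family rooted at $x$ attached to $z$.

For $v$ points, apply this to the latest one. The others cannot belong to its family, so induction applies. For a function $F$ of $\mathbf x$, of $\Pi$ and of the mothers $\mathbf z$ of $\mathbf x$, the expected sum is thus
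\[
\int\E\sum_{\mathbf z\in(\Pi^{\mathbf x}\cup\{\dagger\})^v}F(\mathbf x,\Pi^{\mathbf x},\mathbf z)\prod_kb(x_k,z_k)\,d\mathbf x .
\]
If $F$ does not depend on $\mathbf z$, this is \eqref{mecke}. Finiteness of $\Lambda_x$ then follows from Lemma \ref{l:exp}. Comparing the general formula with \eqref{mecke} identifies the conditional law of the mothers.
\end{proof}

It follows that the rules are independent given $\Pi$, and that the law of the rule of $x$ depends only on the earlier part of $\Pi$.

We record a consequence. Let $F\ge0$ be a function of the size $\nu$ and of a multiset of origins. Let $O$ be the origins of the stream of $x$ in $[0,\nu)$, and let $O^+$ include the extra tick, if there is one. Then
\begin{align}
M_x\,\E\big[\one_{x\text{ principal}}F(\nu,O^+)\mid\Pi\big]
&=\E\Big[2AF(\nu,O)+c_x\sum_{z\in\Pi}|h(x,z)|F(\nu,O+\delta_z)\Bigm|\Pi\Big]\notag\\
&=\E\big[(2A+c_x|O|/\nu)\,F(\nu,O)\mid\Pi\big].\label{bias}
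\end{align}
The second equality is the Mecke formula for $O$, given $\nu$.

\begin{lemma}\label{l:rule}
Let $\kappa(x,y)=(L_x+2\varepsilon)|h(x,y)|$, so that $\int\kappa(x,y)\,dy\le\rho$. For an integer $s\ge1$ put $\Gamma_s(x)=(Cs(1+\Lambda_x))^{Cs}$. For distinct candidates $y_1,\dots,y_s$,
\begin{align}
M_x\,\E[a_{xy}\mid\Pi]&\le\kappa(x,y),\label{k1}\\
\PP\big(y_1,\dots,y_s\in V_x,\text{ and $x$ is not heavy if }s\ge2\mid\Pi\big)&\le\Gamma_s(x)\prod_k|h(x,y_k)|,\label{k2}\\
\E[D_x^s\mid\Pi]&\le\Gamma_s(x).\label{k3}
\end{align}
Under (B), \eqref{k3} is asserted only for $s=1$.
\end{lemma}

\begin{proof}
By \eqref{bias}, the principal case contributes at most $(L_x+\varepsilon)|h(x,y)|$ to \eqref{k1}. Type $n$ has conditional probability $\lambda_n/M_x$, and contributes at most $\lambda_n(2n+\tau)|h(x,y)|$. Summing gives \eqref{k1}.

For \eqref{k2}, take $x$ principal. At most one $y_k$ is its mother, and each has probability at most $|h(x,y_k)|$ of being so. The others must be origins of ticks. Adding $s$ ticks raises $N'$ by at most $s$. So the Mecke formula gives the bound
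\[
(s+1)\,\E\big[(\tau+\nu(N'+s))^s\mid\Pi\big]\prod_k|h(x,y_k)| .
\]
Now $\nu(m)\le n_0+2m^{1/\delta}$, and $N'$ is Poisson with mean $\tau\Lambda_x$. For integer $p$, a Poisson variable of mean $\lambda$ has $L^p$ norm at most $\lambda+p$. This gives the required form.

Type $n$ contributes at most $\lambda_n(2n+\tau)^s\prod_k|h(x,y_k)|$. We have $\sum_n\lambda_n(2n+\tau)^s\le(Cs)^{Cs}$ for every $s$ under (U), and for $s=1$ under (B). This proves \eqref{k2}. The same moment bounds give \eqref{k3}.
\end{proof}

Consider a rooted tree with $v$ vertices and edges directed away from the root. Declare $f$ edges \emph{free} and the others \emph{weighted}, so that a vertex with an outgoing weighted edge has no other outgoing edge. An \emph{embedding} sends the vertices to distinct candidates and the root into $W$. Its \emph{weight} is the product of
\begin{itemize}
\item $a_{xy}$ over weighted edges $x\to y$;
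\item $\one\{y\in V_x\}$ over free edges $x\to y$;
\item $\one\{x\text{ is not heavy}\}$ over vertices with at least two outgoing edges.
\end{itemize}

\begin{lemma}\label{l:tree}
Let $z$ be a leaf and $s\ge0$ an integer, with $s\le1$ under (B). Then
\[
\E\sum_{\text{embeddings}}\text{weight}\times D_z^s\ \le\ |W|\,\rho^{v}\,\big(C(v+s)\big)^{C(f+s+1)}.
\]
The same holds if $a_{xy}$ is replaced by the indicator that $y$ is the mother of $x$.
\end{lemma}

\begin{proof}
Given $\Pi$, the expectation factorizes over vertices. Bound each factor by Lemma \ref{l:rule}, and apply \eqref{mecke}, which brings a factor $M_x$ to each vertex. A vertex with a weighted edge then contributes the deterministic factor $\kappa(x,y)$. For mothers it contributes $b(x,y)$ instead.

The other vertices are at most $f$ vertices with free edges and at most $f+1$ leaves. Together they contribute at most
\[
\prod_{\text{free edges}}|h(x,y)|\ \prod_x\big(C(v+s)(1+\Lambda_x)\big)^{p_x},\qquad p:=\sum_xp_x\le C(f+s+1).
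\]
In the configuration $\Pi^{\mathbf x}$, Lemma \ref{l:exp} gives $\|1+\Lambda_x\|_p\le Cpv$. By H\"older's inequality, the second product has expectation at most $(C(v+s))^{C(f+s+1)}$, uniformly in $\mathbf x$.

Now integrate the sites, starting from the leaves. A weighted edge gives at most $\rho$, a free edge at most $A$, and the root gives $|W|$. The factor $A^f\rho^{-f-1}$ is absorbed in the constants.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:law}]
With $K=\emptyset$, the $Y^j$ are defined without reference to $X$. Condition on $\Pi$ and the rules. The gap of $x$ is independent of $U_x$, so
\[
\PP(Y^{j+1}_x={?})\le\sum_ya_{xy}\,\PP(Y^j_y={?}).
\]
Iterate and apply Lemma \ref{l:tree} to a path with $f=0$. The expected number of candidates in $W$ with $Y^j_x={?}$ is at most $|W|\rho^j(Cj)^C$, which tends to zero. So all ranks are finite almost surely. The limit $X$ of the $Y^j$ solves \eqref{rec}, and every solution agrees with it. Also, $X_x$ depends only on candidates no later than $x$.

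Condition on $\Pi$ and on the rules and uniform variables of the candidates earlier than $x$. The stream of $x$ has drift $S_x=\sum_yh(x,y)X_y$. By \eqref{bias} and \eqref{dec}, the probability that $X_x=1$ is
\[
\frac1{M_x}\Big(\E\,\Phi_\nu(\xi[0,\nu))+\sum_n\E\,\Psi_n(\xi[-\tau,2n))\Big)=\frac{\psi_x(S_x)}{M_x}.
\]
Let $F_x\ge0$ be predictable for the accepted points. Adding a family at $x$ changes nothing earlier than $x$. So \eqref{mecke} gives
\[
\E\sum_{x\in\Pi}F_xX_x=\E\sum_{x\in\Pi}F_x\frac{\psi_x(S_x)}{M_x}=\int\E\big[F_x\psi_x(S_x)\big]dx .
\]
Thus the intensity is \eqref{hawkes}. The construction is invariant under time shifts, and the mean intensities are at most $M/(1-\rho)$.

Uniqueness is the usual argument. By \cite[Lemma 4]{BM}, a process with intensity \eqref{hawkes} can be represented, on an enlarged space, as the points of independent planar Poisson measures that lie below its intensities. Run the Picard iteration from the empty set with these measures. At each iteration, the supremum over sites of the mean absolute error in the intensity is multiplied by at most $\gamma$. It is finite at the start. So the process is the limit of the iterates, whose laws do not depend on it.
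\end{proof}

\section{Proof of Proposition \ref{p:cost}}\label{a:cost}

\paragraph{Traces.}
We attach to each call two sequences of candidates, its \emph{trace} and its \emph{output}. Every entry except the first also records the position of its caller.
\begin{itemize}
\item The trace of a root call on $x$ is $(x)$.
\item The trace of a call on $y$ at Step 2 or 4 is the trace of the caller, followed by $y$.
\item The trace of a call on $y$ at Step 3 is the output of the caller's preceding subcall, followed by $y$.
\item The output of a call is its trace if it returns at Step 1. Otherwise it is the output of its last subcall at Step 2 or 3.
\end{itemize}
A \emph{descent} is a maximal block of consecutive entries, each called by the one before. New descents begin exactly at the calls of Step 3.

The following facts hold by induction along the execution. Every prefix of a trace or of an output is a trace. An output ends with a candidate that had no pointer. The argument $K$ of a call consists of the entries of its trace, except for the last one and its successive callers. The argument $k$ is the number of descents in the trace minus one.

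A called candidate is outside $K$ and is earlier than its callers, so the entries of a trace are distinct. A call never makes two subcalls on the same candidate, so distinct calls have distinct traces.

\paragraph{There are few descents.}
Along the $j$th descent the pair $(K,k)$ is constant, with $k=j-1$. Its first entry has rank at least $j$: this is trivial for $j=1$, and follows from (P2) for $j\ge2$. Each step $x\to y$ satisfies $r(y)\ge\min(r(x)-1,j)$, by (P2) or by the choice of $y$ at Step 4. A descent that is not the last ends at rank $1$, by (P1). It therefore has at least $j$ entries.

A trace of length $w$ with argument $k$ thus satisfies $w\ge k(k+1)/2$, and
\begin{equation}\label{sqrt}
k\le\sqrt{2w}.
\end{equation}
Its \emph{shape}, the tree of callers, is determined by the starting positions of the last $k$ descents and by the positions of their callers. So there are at most $(Cw)^{C\sqrt w}$ shapes of length $w$.

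\paragraph{Probability of a trace.}
Condition on $\Pi$ and the rules. Fix a shape and distinct candidates $x_1,\dots,x_w$. These data determine the arguments $(K_m,k_m)$ of the call on each $x_m$.

Suppose that this sequence is a trace. Then each entry is a neighbor of its caller, and an entry with two outgoing edges is not heavy. Moreover, if $x_m$ is not heavy and calls $x_{m+1}$, then $U_{x_m}$ lies in the piece $J_{x_{m+1}}$ built from $(K_m,k_m)$.

This piece has measure $a_{x_mx_{m+1}}$. By (P3), it depends only on uniform variables of candidates earlier in time than $x_m$. Integrate the $U_{x_m}$ one at a time, from the latest candidate to the earliest. The probability of all these constraints is then at most the product of the corresponding $a_{x_mx_{m+1}}$.

Recall that $a_{xy}\le\one\{y\in V_x\}$, with equality when $x$ is heavy. Declare free all edges leaving a vertex with at least two outgoing edges. There are at most $2k$ of them. We have shown that the probability of being a trace is at most the weight of the embedding. By Lemma \ref{l:tree} and \eqref{sqrt},
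\begin{equation}\label{traces}
\E\,\#\{\text{traces of length }w\}\le|W|\,\rho^w(Cw)^{C\sqrt w}.
\end{equation}
This is summable in $w$, so the number of calls is almost surely finite.

\paragraph{The mean price.}
An opened candidate $z$ is either the last entry of a trace, or is reached during a lookahead. A lookahead at Step 1 starts from the last entry of a trace. A lookahead at Step 3 starts from a non-heavy entry of an output, which is itself a trace.

In both cases $z$ is reached by a path of at most $k+1$ steps, where $k$ is the argument of that trace. The path avoids the known set, and it avoids the callers of its starting point because they are later in time. So it meets the trace only at its starting point.

Attach this path to the shape. Declare free its edges and all edges leaving its starting point. The new tree has at most $w+k+1$ vertices and at most $3k+2$ free edges, and $z$ is a leaf. There are at most $w(k+2)$ choices of attachment and length. Apply the bound on the probability of the trace, then Lemma \ref{l:tree} with $s=1$:
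\[
\E\sum_{z\text{ opened}}D_z\le|W|\sum_{w\ge1}\rho^w(Cw)^{C\sqrt w}\le C|W| .
\]

\paragraph{Higher moments under (U).}
Step 4 never occurs, so the $w$th call made for a root has a trace of length $w$. Let $C'$ be a large constant. Call $w\ge2$ \emph{good} if
\begin{enumerate}
\item every root gives rise to fewer than $w$ calls;
\item every candidate within $5w$ steps of a root has price at most $w^{C'}$;
\item every such candidate has fewer than $w^2$ ancestors in the genealogy.
\end{enumerate}
The probability that the first condition fails is bounded by \eqref{traces}. For the second, apply Lemma \ref{l:tree} to free paths, with $s=w$. Markov's inequality bounds the failure probability by $|W|(Cw)^{Cw}w^{-C'w}$. For the third, use a free path followed by $w^2$ edges to mothers, which gives $|W|\rho^{w^2}(Cw)^{Cw}$. For $C'$ large, the least good integer $w^*$ therefore satisfies
\[
\PP(w^*>w)\le C|W|e^{-cw}.
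\]

Let $w$ be good. The candidates opened for a given root, and their neighbors, lie within $\sqrt{2w}+2$ steps of fewer than $w$ called candidates. So there are at most $w^{C\sqrt w}$ of them. Every visible candidate is one of these or an ancestor of one, for some root. Hence
\[
\D\le\big(1+|W|+|\Pi\cap W|\big)\,(w^*)^{C\sqrt{w^*}} .
\]
The first factor has $L^{2p}$ norm at most $C_p(1+|W|)$ by Lemma \ref{l:exp}. So does the second, because $\sqrt w\log w=o(w)$. Cauchy--Schwarz ends the proof. \qed

\section{Proof of Proposition \ref{p:gen}}\label{a:gen}

\paragraph{The law of the next answer.}
Let $Q_y$ be the law of the family of $y$ together with its ticks. Call a family \emph{silent} if it has no member in $W$ and no tick in the requests already answered. We claim the following, given the answers so far. For $z$ visible or equal to $\dagger$, the families of the invisible children of $z$ form independent Poisson processes of intensities
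\begin{equation}\label{silent}
b(y,z)\,dy\ Q_y(\,\cdot\,\cap\text{silent}),
\end{equation}
and the ticks not yet requested keep their original conditional law.

After the initial step, this follows by splitting the Poisson process of families below $\dagger$ into silent families and the others. One then repeats the splitting below each visible child, and so on.

Suppose the claim holds before a request. The request is determined by the past answers and by independent randomness. So its ticks are an independent marking of the processes \eqref{silent}. Split each process into the families that stay silent and those that do not. Inside a family conditioned to have been silent, the families of the children of the root again form a Poisson process of the form \eqref{silent}. The splitting can therefore be repeated below every newly visible candidate. This proves the claim.

So the next answer is obtained by giving fresh ticks to the visible candidates, and by sampling the families of \eqref{silent} that receive a new tick. Under (B), families are single points. The new ones have intensity $M|R||h(x,y)|$ times \eqref{keep}, as in the algorithm. The number of draws is conditionally Poisson with mean $M|R|\,\|h_x\|\le MA|R|$.

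Under (U), the algorithm restricts a fresh Poisson process of families to those that were silent. It remains to show that, for fixed requests, a run from $z$ samples the visible part of a fresh family of $z$.

\paragraph{Correctness of a run.}
On paths with at least one site,
\[
\mu_z(d\omega,dy)=b(y,z)\,dy\ \big(\mu_y+\one_W(y)\delta_{(*)}\big)(d\omega).
\]
If $\Omega'$ is Poisson of intensity $\mu_y$, the Mecke formula gives
\[
\int\E\,\frac{F(\Omega'\cup\{\omega\})}{1+|\Omega'|}\,\mu_y(d\omega)=\E\big[F(\Omega')\one\{\Omega'\ne\emptyset\}\big].
\]
Suppose that $z$ holds a Poisson set of intensity $\mu_z$. By these two identities, the children that it creates have the following law. Take a Poisson process of intensity $b(y,z)\,dy$. Give each point an independent Poisson set of intensity $\mu_y$. Then omit the points outside $W$ whose set is empty. All this is independent of the ticks of origin $z$.

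For the analysis, restore the omitted points. Give every individual $z$, restored or not, additional independent children holding empty sets, with intensity $\one_{y\notin W}e^{-m(y)}b(y,z)\,dy$. Here $m(y)$ is the mass of $\mu_y$.

By induction on $n$, the sets held by generation $n$ are independent Poisson sets, given the genealogy up to generation $n$ and the ticks of earlier generations. So the completed genealogy, with its ticks, has the law of a family of $z$. A restored individual has only restored descendants, and none of them lies in $W$ or has a tick. The run therefore produces the whole visible part.

\paragraph{Time of a run.}
Let $G=\one_W+\sum_{(x,R)}|R||h(x,\cdot)|$, so that $\|G\|_1\le AT$ and $\|G\|_\infty\le AT$. To sample a Poisson process of intensity $\mu_z$, treat $k=0$ directly. For $k\ge1$, start a Poisson number of walks of length $k$, with mean $\bar b\|G\|_1\rho^{k-1}$. In total this is a Poisson number of walks with geometric lengths.

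Choose the start $(u,y_1)$ of each walk from the mixture defining $G$, using at most one draw. From a site $y$, continue with probability $c_y\|h_y\|/\rho$ by making a draw, and otherwise discard the walk. Keep a completed walk with probability $b(y_k,z)/\bar b$. The walks kept have intensity $\mu_z$, and this sampling takes a time of $L^p$ norm at most $C_pT^C$.

Let $N_n$ be the total number of paths held by generation $n$. Given the sites of the completed generation, it is Poisson with mean $\sum_ym(y)$. By \eqref{gb}, $\|m\|_1+\|m\|_\infty\le CT$ and $\E N_n\le CT\rho^n$. By Lemma \ref{l:exp}, $\|N_n\|_{2p}\le C_pT$. Hence
\[
\|N_n\|_p\le\|N_n\|_{2p}\,\PP(N_n>0)^{1/(2p)}\le C_pT^2\rho^{n/(2p)} .
\]
The number of samplings is at most $N=1+\sum_nN_n$, and $\|N\|_p\le C_pT^2$ for all $p$. Each sampling uses fresh randomness. So the time of the run has $L^p$ norm at most
\[
C_pT^C\sum_{l\ge1}\PP(N\ge l)^{1/p}\le C_pT^C\|N^2\|_p\sum_{l\ge1}l^{-2},
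\]
which is of the required form. \qed

\section{Proof of Theorem \ref{t:low}}\label{a:low}

\paragraph{Part (i).}
Differentiating the law of a factory is an idea from \cite{NP}. Fix $\beta\in\R$ and put $w=\gamma/A$. Neurons $1,\dots,n$ have rate function $\psi$ and no input, so they are Poisson of rate $\psi(0)$. Neuron $0$ has rate function $\psi(\beta+\cdot)$ and kernels $h_{0j}=\sigma_j(w/n)\one_{(0,1]}$. The signs $\sigma_j$ are independent, and equal $+1$ with probability $p$. Condition (H) holds.

Let $F_n(p)$ be the probability, averaged over the signs, that neuron $0$ has no spike in $[0,1]$. Given its inputs this neuron is Poisson. By the law of large numbers,
\[
F_n(p)\longrightarrow F(p)=\exp\big(-\psi(\beta+w\psi(0)(2p-1))\big).
\]

Suppose that an exact local algorithm makes at most $C_0$ draws on average. The law of a draw does not depend on the signs, and each draw gives access to at most one new sign. Let $k_+$ and $k_-$ count the positive and negative signs met when the algorithm stops. The probability of any outcome is a finite combination of the monomials $p^{k_+}(1-p)^{k_-}$, with coefficients independent of $p$. Hence
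\[
F_n''(p)=\E\big[\one_{\text{no spike}}(\Sigma^2-J)\big],\qquad
\Sigma=\frac{k_+}p-\frac{k_-}{1-p},\qquad J=\frac{k_+}{p^2}+\frac{k_-}{(1-p)^2}.
\]
The same identity for the sure event gives $\E\Sigma^2=\E J$. So $|F_n''|\le2\E J\le32C_0$ on $[1/4,3/4]$.

Since $0\le F_n\le1$, the derivatives $F_n'$ are uniformly bounded there as well. By the Arzel\`a--Ascoli theorem, $F$ has a Lipschitz derivative on this interval. Thus $\psi$ has a Lipschitz derivative near $\beta$, and $\beta$ was arbitrary.

\paragraph{Part (ii).}
We use the principle that an exact sampler must inspect an input with probability at least its influence; see for instance \cite{LWYZ}. Take layers $0,\dots,k$ of $n$ neurons each. A neuron of layer $l\ge1$ has rate function $\varsigma(\cdot-2)$ and receives the kernel $(4/n)\one_{(0,1]}$ from each neuron of layer $l-1$. As $\varsigma$ is $1/4$-Lipschitz, (H) holds with $A=6$ and $\gamma=1$. Condition (U) was checked in Section \ref{s:ill}.

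Layer $0$ has no input. Its rate function is $\varsigma$ in a first network and $\varsigma(\cdot+2)$ in a second. Its rate is therefore $(1+u_0)/2$, with $u_0=0$ or $u_0=\tanh1$.

The neurons of a layer share one intensity, bounded by $1$. Their average count in a unit interval differs from the integrated intensity by a variable of second moment at most $1/n$. By induction, as $n\to\infty$, the intensity of layer $l$ tends in $L^1$ to $(1+u_l)/2$, where $u_{l+1}=\tanh u_l$. In the first network $u_k=0$. In the second, $u_{l+1}^{-2}-u_l^{-2}\to2/3$, so $u_k\sim\sqrt{3/(2k)}$.

A neuron of layer $k$ is Poisson given the lower layers. Its probability of having no spike in $[0,1]$ tends to $e^{-(1+u_k)/2}$. For large $n$, these probabilities in the two networks thus differ by at least $c/\sqrt k$.

Run a local algorithm on both networks with the same randomness. The two executions coincide until a neuron of layer $0$ is met, which takes at least $k$ draws. If the algorithm is exact, this must happen with probability at least $c/\sqrt k$. The expected number of draws is then at least $c\sqrt k$, which is unbounded. \qed

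\end{document}
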